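# A REWEIGHTING SCHEME FOR RANK-1 AND SEPARABLE APPROXIMATION OF ENTANGLED SYSTEMS WITH COST EXPONENT NEARLY LINEAR IN $1/\varepsilon$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frobenius distance from a mixed state to the separable states can be computed in polynomial time for each fixed accuracy $\varepsilon$, but the known bounds are exponential in $\varepsilon^{-2}$ or worse. This paper lowers the exponent to $\varepsilon^{-1}$, up to logarithms. For a real or complex system of total dimension $D$ and any number of parties, a randomized algorithm finds the distance within $\varepsilon$, together with a separable state attaining that accuracy, in $D^{O(1)}\exp(\varepsilon^{-1}\log^{O(1)}(1/\varepsilon))$ arithmetic operations. For bipartite systems the cost is $D^{O(1)}+(1/\varepsilon)^{O(1/\varepsilon)}$. The same bounds hold for finding the largest rank-1 component of a Hermitian matrix, or of a tensor of any order, within $\varepsilon$ times its Frobenius norm. For general Hermitian targets, a smaller power of $1/\varepsilon$ in the exponent would contradict the conjectured hardness of spiked tensor detection, and a power below $2/3$ would refute the randomized exponential time hypothesis.

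**Key words.** entanglement, separability, rank-1 approximation, multipartite system, sum of squares, computational complexity

**AMS subject classifications.** 15A69, 65Y20, 81P40, 90C22, 90C23

## 1. Introduction.

The distance from a quantum state to the nearest separable state is a natural measure of its entanglement. Computing it is a convex problem, but each step toward the solution calls for a best rank-1 approximation, which is not convex. The distance problem is NP-hard when the accuracy is inverse polynomial in the dimension [12].

Chu and Lin [8] studied the rank-1 step for real bipartite systems in the Frobenius norm. They proposed a power-like and an SVD-like iteration and proved convergence to stationary points under generic conditions. Their experiments show many distinct local optima. They left global optimization aside and named higher ranks, more parties, and the complex field as the eventual goals. We address these goals with a global guarantee, and we ask how the cost must grow with the accuracy.

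**1.1. Multipartite system.** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let
$$\mathscr H=\mathbb F^{d_1}\otimes\cdots\otimes\mathbb F^{d_N},\qquad N\ge2,\quad d_j\ge2,\quad D:=d_1\cdots d_N .$$
Inner products are conjugate linear in the first argument. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. A *product vector* has the form $\mathbf z=\mathbf z_1\otimes\cdots\otimes\mathbf z_N$. The factors of a unit product vector are always taken to be unit vectors. The set $\mathcal S$ of *separable states* is the convex hull of the matrices $\mathbf z\mathbf z^*$ formed from unit product vectors.

**1.2. Basic problems.** Let $A$ be a Hermitian matrix on $\mathscr H$. The best approximation of $A$ by a nonnegative multiple of some $\mathbf z\mathbf z^*$ is obtained from a maximizer in
$$\lambda_*(A):=\max\{\langle\mathbf z,A\mathbf z\rangle:\ \mathbf z\text{ a unit product vector}\}.\tag{1.1}$$
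For $N=2$ and $\mathbb F=\mathbb R$, this is the basic problem of [8]. It serves the computation of
$$\operatorname{dist}(A,\mathcal S):=\min_{\sigma\in\mathcal S}\|A-\sigma\|.\tag{1.2}$$

**1.3. Main results.** We count arithmetic operations on real numbers. Elementary functions and Gaussian samples have unit cost, and an eigendecomposition has cubic cost. Throughout, $0<\varepsilon\le1/2$.

**THEOREM 1.1.** *Given a Hermitian $A$, a randomized algorithm returns, with probability at least $0.99$, a unit product vector $\mathbf z$ such that $\langle\mathbf z,A\mathbf z\rangle\ge\lambda_*(A)-\varepsilon\|A\|$. Its cost is*

(a) *$D^{O(1)}+(1/\varepsilon)^{O(1/\varepsilon)}$ for fixed $N$, with constants depending on $N$;*

(b) *$D^{O(1)}\exp\big(O(\varepsilon^{-1}\log^{12}(1/\varepsilon))\big)$ for arbitrary $N$, with absolute constants.*

*The same bounds hold for maximizing $|\langle T,\mathbf z\rangle|$ within $\varepsilon\|T\|$ for a tensor $T\in\mathscr H$.*

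**THEOREM 1.2.** *Given a Hermitian $A$, in particular a density matrix, a randomized algorithm returns a convex combination $\sigma$ of at most $\lceil32/\varepsilon^2\rceil$ pure product states such that, with probability at least $0.99$,*
$$\|A-\sigma\|\le\operatorname{dist}(A,\mathcal S)+\varepsilon .$$
*Its cost obeys the bounds* (a) *and* (b).

Theorem 5.1 gives the conditional lower bounds stated in the abstract. They concern general Hermitian targets. We do not prove them for targets restricted to density matrices.

**1.4. Related work.** Fernandez de la Vega, Karpinski, Kannan, and Vempala [11] approximated the largest rank-1 component of a tensor of fixed order within $\varepsilon\|T\|$. For $N=2$ and positive semidefinite $A$, Shi and Wu [22] solved (1.1) within $\varepsilon\|A\|$ in time $D^{O(1)}\exp(O(\varepsilon^{-2}\log(1/\varepsilon)))$.

For bipartite separability testing in the Frobenius norm, Brandão, Christandl, and Yard [7] obtained the time $\exp(O(\varepsilon^{-2}\log d_1\log d_2))$. Polynomial time for fixed $\varepsilon$ was established by Malavolta [19] and by Jeronimo, Wu, and Xu [16]. Bernasconi and Malavolta [5] treated $N$ parties of dimension $d$ in time $d^{O_\varepsilon(N)}$. To our knowledge, all previous bounds for these problems have an exponent at least quadratic in $1/\varepsilon$. The subexponential algorithms of [1, 4] measure the error against the operator norm and are not comparable with ours.

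Several of our tools are borrowed. Reweighting of pseudo-expectations and sampling a Gaussian with matching moments are due to Barak, Kelner, Kothari, and Steurer [3, 4]. Our iteration is inspired by the argmax rounding of [16], which extracts moment bounds from the optimality conditions of a maximal overlap. Section 4 follows Bakshi et al. [2] in building a cover one party at a time and in truncating to low degree near a product state.

The new ingredient is a weight whose shape is optimized along with its center. A weight of degree $O(k)$ can reduce the operator norm of a covariance matrix to $O(1/k)$. Its Frobenius norm may still be of order $k^{-1/2}$, so rounding to the mean requires $k\approx\varepsilon^{-2}$. Our weight also reduces the standard deviation of every normalized quadratic form to $O(1/k)$. The third and higher central moments then have Frobenius norm $O(1/k)$, while a Gaussian reproduces the first two moments exactly.

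The paper is organized as follows. Section 2 presents the reweighting iteration and applies it to polynomials on products of spheres. Section 3 proves Theorem 1.1(a) and reduces the distance problem to the rank-1 problem. Section 4 handles arbitrarily many parties. Section 5 contains the lower bounds.

## 2. Moment formulation.

Let $X=S^{n_1-1}\times\cdots\times S^{n_h-1}\subset\mathbb R^n$, where $n_j\ge2$ and $n=\sum n_j$. Write its points as $\mathbf x=(\mathbf x_1,\dots,\mathbf x_h)$.

**DEFINITION 2.1.** *An elementary form of degree $r$ is a polynomial*
$$\varphi(\mathbf x)=\operatorname{Re}\langle T,\ \Lambda_1\mathbf x_{j_1}\otimes\cdots\otimes\Lambda_r\mathbf x_{j_r}\rangle,\tag{2.1}$$
*where the indices $j_i$ may repeat and each complex matrix $\Lambda_i$ satisfies $\|\Lambda_i\mathbf v\|\le\|\mathbf v\|$ for real $\mathbf v$. For $p\ge1$, a polynomial is of type $(p,w)$ if it is a sum of elementary forms of degree at most $p$ whose tensors satisfy $\sum\|T\|\le w$.*

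A polynomial of type $(p,w)$ is bounded by $w$ and is $pw$-Lipschitz on $X$. The maps $\Lambda_i$ can assemble complex coordinates, conjugate them, or delete a coordinate. Hence the definition also covers variables in real or complex unit balls.

Let $\mathcal P_\ell$ be the space of real polynomial functions of degree at most $\ell$ on $X$. A *pseudo-expectation of level $\ell$* is a linear functional $\mathcal E$ on $\mathcal P_{2\ell}$ with $\mathcal E[1]=1$ and $\mathcal E[r^2]\ge0$ for $r\in\mathcal P_\ell$ [3, 18]. We apply it entrywise to vectors and extend it complex linearly. It satisfies the Cauchy–Schwarz inequality for polynomials of degree at most $\ell$.

**LEMMA 2.2.** *Let $f$ be of type $(p,1)$ and let $\ell\ge\max(p,1/\varepsilon)$. At cost $n^{O(\ell)}$ we can find a number $\lambda\ge\max_Xf-\varepsilon/2$ and a pseudo-expectation of level $\ell$ such that*
$$\mathcal E[r^2(f-\lambda)]\ge0\qquad\text{for all }r\in\mathcal P_{\ell-p}.\tag{2.2}$$

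*Proof.* Take as coordinates the values of $\mathcal E$ on a monomial basis of $\mathcal P_{2\ell}$. They lie in $[-1,1]$. For fixed $\lambda$ the constraints are semidefinite, so eigenvectors provide a separation oracle.

Suppose that $\lambda\le\max_Xf-\varepsilon/4$. Then evaluation at any point of $X$ within $\varepsilon/(4p)$ of a maximizer is feasible. This neighborhood contains the stereographic image of a rational grid with $4\ell+1$ values per coordinate and bit length $n^{O(\ell)}$. No nonzero element of $\mathcal P_{2\ell}$ vanishes on that image. The feasible set therefore contains a rational simplex of full dimension in the hyperplane $\mathcal E[1]=1$, of volume at least $\exp(-n^{O(\ell)})$. The ellipsoid method [14] finds a feasible point in $n^{O(\ell)}$ steps.

Run it for this many steps at each multiple $\lambda$ of $\varepsilon/4$ in $[-2,1]$, and keep the largest successful value. ∎

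**2.1. Reweighting iteration.** Fix $k\ge10$ and a pseudo-expectation $\mathcal E$ of level $2k+p$. Put
$$K:=3\cdot10^4,\qquad\gamma:=10K,\qquad\mathbf y:=\mathbf x/\sqrt h,$$
so that $\|\mathbf y\|=1$ on $X$. For a vector $\mathbf u\in\mathbb R^n$ and a real symmetric matrix $B$, define
$$\boldsymbol\xi:=\mathbf y-\mathbf u,\qquad M:=2I-B,\qquad\pi:=\frac\gamma k\|B\|^2,\qquad q:=100-\boldsymbol\xi^\top M\boldsymbol\xi-\pi .\tag{2.3}$$
Call $(\mathbf u,B)$ *admissible* if $\|\mathbf u\|\le3$, $\|B\|_{\rm op}\le1$, and $\pi\le3$. The potential and the reweighted functional are
$$J(q):=\mathcal E[q^{2k}],\qquad\mathcal E_q[r]:=\frac{\mathcal E[q^{2k-2}r]}{\mathcal E[q^{2k-2}]}.$$
For an admissible pair the denominator is positive by (2.4) below, and $\mathcal E_q$ is a pseudo-expectation of level $p+2$. Write $\operatorname{Var}_q$ for its variance.

Starting from $\mathbf u=0$ and $B=0$, we repeatedly perform the first applicable move in the following list.

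1. If a unit vector $\mathbf e$ satisfies $\mathcal E_q[\langle\mathbf e,\boldsymbol\xi\rangle^2]>K/k$, replace $\mathbf u$ by $\mathbf u\pm M^{-1}\mathbf e/(2\sqrt k)$.
2. If $B$ has a unit eigenvector $\mathbf e$ whose eigenvalue $b$ satisfies $|b|>1/2$, replace $B$ by $B-b\,\mathbf e\mathbf e^\top$.
3. If a symmetric $\Delta$ with $\|\Delta\|=1$ satisfies $\operatorname{Var}_q(\boldsymbol\xi^\top\Delta\boldsymbol\xi)>K\gamma/k^2$, replace $B$ by $B\pm\Delta/\sqrt\gamma$.

In moves 1 and 3 we choose the sign that gives the larger potential. Each test is a symmetric eigenvalue problem. The degree of the weight $q^{2k-2}$ does not grow as the iteration proceeds.

**2.2. Convergence analysis.** For quadratic polynomials, write $a\preceq b$ if $b-a$ agrees on $X$ with a sum of squares of affine functions. Inequalities $0\preceq a\preceq b$ can be multiplied together, and by squares, under a pseudo-expectation of sufficient level.

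For $\mathbf u\neq0$ we have $2(\|\mathbf u\|\pm\langle\mathbf u,\mathbf y\rangle)=\|\mathbf u\|\,\big\|\mathbf y\pm\mathbf u/\|\mathbf u\|\big\|^2$ on $X$. Hence
$$(\|\mathbf u\|-1)^2\preceq\|\boldsymbol\xi\|^2\preceq(\|\mathbf u\|+1)^2 .$$
For an admissible pair the eigenvalues of $M$ lie in $[1,3]$, so
$$49\preceq q\preceq100-\pi-(\|\mathbf u\|-1)^2,\qquad J(q)\le10^4\,\mathcal E[q^{2k-2}].\tag{2.4}$$

We first show that a large second moment allows the potential to be doubled.

**LEMMA 2.3.** *Let $q$ come from an admissible pair, let $r\in\mathcal P_2$, and let $0\le\beta\le1/k$. If $\mathcal E_q[r^2]\ge K/k^2$, then $J(q\pm r-\beta)\ge2J(q)$ for one choice of sign.*

*Proof.* By (2.4), $q-\beta\succeq(1-\frac1{4k})q\succeq0$. Also, $(1-\frac1{4k})^{2k}\ge\frac12$. Averaging the binomial expansions for the two signs cancels the odd terms, and the even terms are squares. The average of the two potentials is therefore at least
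$$\mathcal E[(q-\beta)^{2k}]+\binom{2k}2\mathcal E[(q-\beta)^{2k-2}r^2]\ge\frac12J(q)+\frac{k^2}2\mathcal E[q^{2k-2}]\,\mathcal E_q[r^2].$$
The right side is at least $\frac12(1+K/10^4)J(q)=2J(q)$. ∎

**THEOREM 2.4.** *The iteration stops after fewer than $k$ moves. At termination, put $\boldsymbol\zeta:=\mathbf x-\mathcal E_q[\mathbf x]$ and $\delta:=6Kh/k$. Then, for all real vectors $\mathbf a$ and real matrices $\Delta$,*
$$\mathcal E_q[\langle\mathbf a,\boldsymbol\zeta\rangle^2]\le\delta\|\mathbf a\|^2,\qquad\operatorname{Var}_q(\boldsymbol\zeta^\top\Delta\boldsymbol\zeta)\le\delta^2\|\Delta\|^2.\tag{2.5}$$

*Proof.* Initially $q=98$. We show by induction that every move preserves admissibility and at least doubles $J$. Since $J(q)\ge98^{2k}$ before the move, (2.4) gives
$$\pi+(\|\mathbf u\|-1)^2\le2.\tag{2.6}$$

Move 1 changes $q$ to $q\pm r-\beta$ with
$$r=\frac{\langle\mathbf e,\boldsymbol\xi\rangle}{\sqrt k},\qquad\beta=\frac{\mathbf e^\top M^{-1}\mathbf e}{4k}.$$
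Lemma 2.3 applies. By (2.6), the new center has norm at most $1+\sqrt2+\frac12<3$.

Move 2 increases neither norm of $B$. It changes $q$ to $q+r$ with $r=\gamma b^2/k-b\langle\mathbf e,\boldsymbol\xi\rangle^2$. Because move 1 is unavailable and $|b|\le1$,
$$\mathcal E_q[qr]\ge\frac{49\gamma}{4k}-\frac{100K}k\ge\frac Kk .$$
The binary form $(s+t)^{2k}-s^{2k}-2ks^{2k-1}t$ is nonnegative by convexity, so it is a sum of squares of forms of degree $k$. Consequently,
$$J(q+r)\ge J(q)+2k\,\mathcal E[q^{2k-2}]\,\mathcal E_q[qr]\ge2J(q).$$

Move 3 changes $q$ to $q\pm r-1/k$ with
$$r=\gamma^{-1/2}\big(\boldsymbol\xi^\top\Delta\boldsymbol\xi-2\gamma\langle B,\Delta\rangle/k\big).$$
Here $\mathcal E_q[r^2]\ge\operatorname{Var}_q(r)>K/k^2$, so Lemma 2.3 applies again. Because move 2 is unavailable, the new matrix has operator norm at most $\frac12+\gamma^{-1/2}<1$. By (2.6), the new value of $\sqrt\pi$ is at most $\sqrt2+k^{-1/2}<\sqrt3$. This completes the induction.

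Since $J\le100^{2k}$, there are at most $2k\log_2(100/98)<k$ moves.

At termination, the failure of move 1 gives the first inequality in (2.5). It also shows that $\boldsymbol\mu:=\mathcal E_q[\boldsymbol\xi]$ satisfies $\|\boldsymbol\mu\|^2\le K/k$. For the second inequality we may assume that $\Delta$ is symmetric with $\|\Delta\|=1$. Up to an additive constant,
$$\boldsymbol\zeta^\top\Delta\boldsymbol\zeta=h\big(\boldsymbol\xi^\top\Delta\boldsymbol\xi-2\langle\Delta\boldsymbol\mu,\boldsymbol\xi\rangle\big).$$
Since moves 1 and 3 fail, its standard deviation is at most $h(\sqrt{10}+2)K/k\le\delta$. ∎

**2.3. Gaussian rounding.** Assume that $\delta\le p^{-2}$. Let $\mathbf g=(\mathbf g_1,\dots,\mathbf g_h)$ be a Gaussian vector with the same mean and covariance as $\mathbf x$ has under $\mathcal E_q$. In particular, $\mathbb E\|\mathbf g_j\|^2=1$.

We use two standard facts [6]. The Poincaré inequality states that $\operatorname{Var}\psi(\mathbf g)\le\delta\,\mathbb E\|\nabla\psi(\mathbf g)\|^2$. For 1-Lipschitz $\psi$, we also have $\mathbb E e^{t(\psi-\mathbb E\psi)}\le e^{t^2\delta/2}$. The latter gives
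$$\mathbb E\max(1,\|\mathbf g_j\|)^{2p}\le1+e^{2p^2\delta}<9.\tag{2.7}$$
By Hölder's inequality, any product of at most $2p$ factors $\max(1,\|\mathbf g_j\|)$ has expectation below $9$.

**LEMMA 2.5.** *If $f$ is of type $(p,1)$, then $|\mathcal E_q[f]-\mathbb Ef(\mathbf g)|=O(p^4\delta)$.*

*Proof.* It suffices to treat one form (2.1) with $\|T\|=1$. Let $\mathcal F$ denote either $\mathcal E_q$ or the Gaussian expectation. Both satisfy (2.5) with $2\delta^2$ in place of $\delta^2$. Put
$$\mathbf a_i:=\Lambda_i\mathbf x_{j_i},\qquad\mathbf m_i:=\mathcal F[\mathbf a_i],\qquad\mathbf c_i:=\mathbf a_i-\mathbf m_i .$$
Then $\|\mathbf m_i\|\le1$ and $\mathcal F\|\mathbf c_i\|^2\le1$.

Let $U$ and $Y$ be vector-valued polynomials of degree at most $p$. If $\mathcal F|\langle\mathbf v,U\rangle|^2\le s^2\|\mathbf v\|^2$ for all $\mathbf v$, then the Cauchy–Schwarz inequality, applied to each coordinate of $Y$, gives
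$$\|\mathcal F[U\otimes Y]\|^2\le s^2\,\mathcal F\|Y\|^2.\tag{2.8}$$
As a complex matrix, $\Lambda_i$ has operator norm at most $\sqrt2$. Thus we may take $s^2=2\delta$ for $U=\mathbf c_i$, which shows that $\|\mathcal F[\mathbf c_i\otimes\mathbf c_j]\|\le\sqrt{2\delta}$. For $U=\mathbf c_i\otimes\mathbf c_j-\mathcal F[\mathbf c_i\otimes\mathbf c_j]$ we may take $s^2=8\delta^2$. It follows that
$$\|\mathcal F[\mathbf c_i\otimes\mathbf c_j\otimes Y]\|\le\sqrt{2\delta}\,\|\mathcal F[Y]\|+3\delta\,(\mathcal F\|Y\|^2)^{1/2}.\tag{2.9}$$

Now expand $\bigotimes_i(\mathbf m_i+\mathbf c_i)$. The terms with at most two factors $\mathbf c_i$ have the same value under both functionals. A term with exactly three has value of norm at most $3\delta$, by (2.9) with $Y=\mathbf c_l$.

Group the remaining terms by the positions $i<j<l<m$ of their first four factors $\mathbf c$. Apart from constant factors of norm at most one, each group sums to
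$$\mathbf c_i\otimes\mathbf c_j\otimes\mathbf c_l\otimes\mathbf c_m\otimes Z,\qquad Z:=\mathbf a_{m+1}\otimes\cdots\otimes\mathbf a_r .$$
Both $\mathcal F\|Z\|^2$ and $\mathcal F\|\mathbf c_l\otimes\mathbf c_m\otimes Z\|^2$ are bounded by absolute constants. For $\mathcal E_q$ this follows from $\|\mathbf a_i\|^2\preceq1$ and $\|\mathbf c_i\|^2\preceq4$, and for the Gaussian it follows from (2.7). One application of (2.9) gives $\|\mathcal F[\mathbf c_l\otimes\mathbf c_m\otimes Z]\|=O(\sqrt\delta)$. A second shows that the value of the group has norm $O(\delta)$. There are $O(p^4)$ terms and groups. ∎

It remains to return to $X$. Let $\widehat{\mathbf g}$ have the blocks $\mathbf g_j/\|\mathbf g_j\|$, which are defined almost surely.

**LEMMA 2.6.** *If $f$ is of type $(p,1)$, then $|\mathbb Ef(\mathbf g)-\mathbb Ef(\widehat{\mathbf g})|=O(p^2\delta)$.*

*Proof.* Again take one form $\varphi$ with $\|T\|=1$. Then $\varphi(\mathbf g)=\nu\,\varphi(\widehat{\mathbf g})$, where $\nu:=\prod_i\|\mathbf g_{j_i}\|$. By the Poincaré inequality and (2.7), the variances of $\varphi(\mathbf g)$, of $\nu$, and of every partial product of $\nu$ are $O(p^2\delta)$. Moreover,
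$$0\le1-\mathbb E\|\mathbf g_j\|\le\operatorname{Var}\|\mathbf g_j\|\le\delta .$$
By the Cauchy–Schwarz inequality, removing one factor from a partial product changes its expectation by $O(p\delta)$. Hence $|\mathbb E\nu-1|$ and $\mathbb E(\nu-1)^2$ are $O(p^2\delta)$. Now take expectations in
$$\varphi(\mathbf g)-\varphi(\widehat{\mathbf g})=\varphi(\mathbf g)(\nu-1)-\varphi(\widehat{\mathbf g})(\nu-1)^2 .$$
The first term gives $\operatorname{Cov}(\varphi(\mathbf g),\nu)+\mathbb E\varphi(\mathbf g)\,(\mathbb E\nu-1)=O(p^2\delta)$. The second has the same order because $|\varphi(\widehat{\mathbf g})|\le1$. ∎

**THEOREM 2.7.** *Given the coefficients of a polynomial $f$ of type $(p,w)$ with $w\ge1$, we can find $\mathbf x\in X$ with $f(\mathbf x)\ge\max_Xf-\varepsilon$, with probability at least $1-\beta$, at cost $n^{O(p^4hw/\varepsilon)}\log(2/\beta)$.*

*Proof.* By scaling, assume that $w=1$. Take $k=\lceil cp^4h/\varepsilon\rceil$ with a large absolute constant $c$. Apply Lemma 2.2 with $\ell=2k+p$ and run the reweighting iteration. Taking $r=q^{k-1}$ in (2.2) gives $\mathcal E_q[f]\ge\max_Xf-\varepsilon/2$. By Lemmas 2.5 and 2.6,
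$$\mathbb E\big[\max\nolimits_Xf-f(\widehat{\mathbf g})\big]\le3\varepsilon/4 .$$
By Markov's inequality, one sample succeeds with probability at least $1/4$. Keep the best of $O(\log(2/\beta))$ samples. ∎

In what follows we choose $\beta$ so that all calls succeed together with probability $0.99$, and we argue on that event. This does not affect the stated costs.

## 3. Systems with a fixed number of parties.

We call $f$ an *objective* on $\mathscr H$ if
$$f(\mathbf z)=\operatorname{Re}\langle T,\mathbf z\rangle\ \text{ with }\|T\|\le1,\qquad\text{or}\qquad f(\mathbf z)=\langle\mathbf z,A\mathbf z\rangle\ \text{ with }A=A^*,\ \|A\|\le1 .$$
In the second case we also regard $A$ as a tensor $T$ of order $2N$, so that $f(\mathbf z)=\langle T,\mathbf z\otimes\overline{\mathbf z}\rangle$. An objective is 2-Lipschitz on the unit ball. If $\|\mathbf z\|\le1$ and $f(\mathbf z)>0$, then normalizing $\mathbf z$ does not decrease $f$.

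In proving Theorem 1.1 we may replace $A$ by its traceless part. This shifts all values on unit vectors equally and does not increase the norm. Discarding the trivial case $T=0$, we scale to $\|T\|=1$. Some standard basis vector, up to sign, then has $f\ge0$. We keep it as a candidate, so it suffices to treat the case in which the maximum exceeds $\varepsilon$.

**3.1. Compression.** A truncated multilinear SVD [9] removes the local dimensions from the exponential part of the cost.

**LEMMA 3.1.** *For an objective $f$, subspaces $V_j\subset\mathbb F^{d_j}$ of dimension at most $64N^2/\varepsilon^2$ can be found at cost $D^{O(1)}$ with the following property. If $P_j$ is the orthogonal projection onto any subspace containing $V_j$, and $P=\bigotimes P_j$, then $|f(\mathbf z)-f(P\mathbf z)|\le\varepsilon/4$ for every unit product vector $\mathbf z$.*

*Proof.* Let $V_j$ be spanned by the left singular vectors of the mode-$j$ unfolding of $T$ whose singular values exceed $\tau:=\varepsilon/(8N)$. There are at most $\tau^{-2}$ of them.

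By telescoping, $\mathbf z-P\mathbf z=\sum_j\mathbf w_j$, where $\mathbf w_j$ is a product vector of norm at most one whose $j$th factor is orthogonal to $V_j$. In the first case, $|\langle T,\mathbf w_j\rangle|\le\tau$. In the second, $|\langle\mathbf w_j,A\mathbf v\rangle|\le\tau\|\mathbf v\|$ for every $\mathbf v$, and
$$f(\mathbf z)-f(P\mathbf z)=\operatorname{Re}\langle\mathbf z-P\mathbf z,A(\mathbf z+P\mathbf z)\rangle .$$
In both cases the error is at most $2N\tau$. ∎

*Proof of Theorem* 1.1(a). On the product of the unit balls of the $V_j$, the objective is of type $(2N,1)$. Its maximum there is at least the original maximum minus $\varepsilon/4$. Apply Theorem 2.7 with accuracy $\varepsilon/2$, $h=N$, and $n=O(N^3/\varepsilon^2)$, and normalize the result. ∎

**3.2. Greedy rank-1 update.** For the distance we use Gilbert's method [13], a form of the Frank–Wolfe iteration. The point to check is that rank-1 accuracy of order $\varepsilon$ suffices. Requiring accuracy $\varepsilon^2$ would lose the gain.

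*Proof of Theorem* 1.2*, given Theorem* 1.1. Start from any $\sigma_0\in\mathcal S$. At step $t$, apply Theorem 1.1 with accuracy $\varepsilon/2$ to $E_t:=A-\sigma_t$, obtaining $\mathbf z_t$. Repetition makes the total failure probability at most $0.01$. Set
$$\sigma_{t+1}:=(1-\theta_t)\sigma_t+\theta_t\mathbf z_t\mathbf z_t^*,\qquad\theta_t:=\frac2{t+2}.$$
Let $\sigma_*$ be the nearest separable state, and put $r_t:=\|E_t\|$ and $a:=\|A-\sigma_*\|+\varepsilon/2$. Then
$$\langle E_t,\mathbf z_t\mathbf z_t^*-\sigma_t\rangle\ge\langle E_t,\sigma_*-\sigma_t\rangle-\frac\varepsilon2r_t\ge r_t(r_t-a)\ge\frac{r_t^2-a^2}2 .$$
Two density matrices have squared distance at most $2$. Therefore
$$r_{t+1}^2-a^2\le(1-\theta_t)(r_t^2-a^2)+2\theta_t^2 .$$
Induction gives $r_t^2-a^2\le8/(t+2)$ for $t\ge1$. At $t=\lceil32/\varepsilon^2\rceil$ we obtain $r_t\le a+\varepsilon/2$. Since $\theta_0=1$, the state $\sigma_t$ has at most $t$ terms. ∎

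## 4. Systems with arbitrarily many parties.

The exponent obtained so far contains a power of $N$. We remove it in two steps. Near a known product vector, the problem reduces to a polynomial of degree $O(\log^2(1/\varepsilon))$. A deflation sweep then finds a short list of product vectors near which to search.

**4.1. Local problem.** For unit product vectors, define
$$\omega(\mathbf u,\mathbf z):=\sum_j\big(1-|\langle\mathbf u_j,\mathbf z_j\rangle|^2\big)\le\log\frac1{|\langle\mathbf u,\mathbf z\rangle|^2}.\tag{4.1}$$

**LEMMA 4.1.** *Let $f$ be an objective, $\mathbf u$ a unit product vector, and $L\ge2+\log(1/\varepsilon)$. At cost $D^{O(1)}(NL/\varepsilon)^{O(L^{11}/\varepsilon)}$ we can find a unit product vector $\mathbf z'$ such that $f(\mathbf z')\ge f(\mathbf z)-\varepsilon$ for every unit product vector $\mathbf z$ with $\omega(\mathbf u,\mathbf z)\le L$ and $f(\mathbf z)>\varepsilon$.*

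*Proof.* Fix such a $\mathbf z$. Apply Lemma 3.1 and enlarge each $V_j$ to contain $\mathbf u_j$. Replacing $\mathbf z$ by $P\mathbf z/\|P\mathbf z\|$ loses at most $\varepsilon/4$ in value and does not increase $\omega$. We may thus work in the spaces $V_j$.

*Enumeration.* Let $H$ consist of the index $1$ and all $j$ with $1-|\langle\mathbf u_j,\mathbf z_j\rangle|^2>1/L$. Then $|H|\le L^2+1$. After moving phases into $\mathbf z_1$, we can write
$$\mathbf z_j=\frac{\mathbf u_j+\mathbf w_j}{\sqrt{1+t_j}},\qquad\mathbf w_j\perp\mathbf u_j,\qquad t_j:=\|\mathbf w_j\|^2\qquad(j\notin H).$$
Unless indicated otherwise, sums and products below run over $j\notin H$. We have $t_j\le2/L$ and $\sum t_j\le2L$.

Put $\eta:=\varepsilon/(8L)$. Round $t_j$ down to a multiple $b_j$ of $\eta$. Round $\sum t_j/(1+b_j)$ up to a positive multiple $t$ of $\eta$. The algorithm enumerates all triples $(H,(b_j),t)$ on these grids with
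$$1\in H,\quad|H|\le L^2+1,\quad0\le b_j\le2/L,\quad\sum b_j\le2L,\quad0<t\le3L .$$
There are $N^{O(L^2/\varepsilon)}$ triples.

*Merging the parties outside $H$.* For a given triple, let $\mathbf x=(\mathbf x_j)$ range over the unit ball of $\bigoplus(V_j\cap\mathbf u_j^\perp)$. Define
$$\Psi(\mathbf x):=\kappa\bigotimes\Big(\mathbf u_j+\sqrt{t(1+b_j)}\,\mathbf x_j\Big),\qquad\kappa^{-2}:=e^t\prod(1+b_j)e^{-b_j/(1+b_j)}.$$
The tangent inequality
$$1+s\le(1+b)\exp\frac{s-b}{1+b}\qquad(s,b\ge0)$$
shows that $\|\Psi(\mathbf x)\|\le1$. With $s=0$, it also gives $\kappa^2\le e^{-t}$.

For the triple obtained from $\mathbf z$, the point with blocks $\mathbf w_j/\sqrt{t(1+b_j)}$ lies in the ball. There $\Psi=c\bigotimes\mathbf z_j$ with $0<c\le1$. Since $\log(1+s)\ge s-s^2/2$ for $s\ge0$,
$$c^2\ge\exp\Big(-\eta-\frac12\sum(t_j-b_j)^2\Big)\ge1-(L+1)\eta.\tag{4.2}$$

*Truncation.* The homogeneous part of $\Psi$ of degree $r$ is
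$$\Psi_r(\mathbf x)=\kappa\sum_{|S|=r}\Big(\bigotimes_{j\in S}\sqrt{t(1+b_j)}\,\mathbf x_j\Big)\otimes\bigotimes_{j\notin S\cup H}\mathbf u_j ,$$
where $S$ ranges over sets disjoint from $H$. Terms belonging to different sets lie in orthogonal subspaces.

Up to the order of its factors, $\bigotimes_{j\in S}\mathbf x_j$ occurs as a block of $\mathbf x^{\otimes r}$ exactly $r!$ times. Averaging these blocks is a linear map of norm at most $(r!)^{-1/2}$. With $t':=t(1+2/L)\le t+6$, we obtain linear maps $G_r$ such that
$$\Psi_r(\mathbf x)=G_r\mathbf x^{\otimes r},\qquad\|G_r\|_{\rm op}^2\le e^6\,e^{-t'}\frac{(t')^r}{r!}.$$
It follows that
$$\sum_r\|G_r\|_{\rm op}^2\le e^6,\qquad\sum_{r>r_0}\|G_r\|_{\rm op}^2\le e^{6+t'}2^{-r_0}\le\eta^2$$
for some $r_0=O(L)$. By orthogonality, $\widetilde\Psi:=\sum_{r\le r_0}\Psi_r$ satisfies $\|\widetilde\Psi\|\le1$ and $\|\Psi-\widetilde\Psi\|\le\eta$ on the ball.

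*Optimization.* Let $\mathbf v_j$ range over the unit ball of $V_j$ for $j\in H$. The polynomial
$$f\Big(\bigotimes_{j\in H}\mathbf v_j\otimes\widetilde\Psi(\mathbf x)\Big)\tag{4.3}$$
has degree $O(L^2)$. Expanding $\widetilde\Psi$ writes it as a sum of elementary forms whose tensors have norm at most $\|G_r\|_{\rm op}$ in the linear case and $\|G_r\|_{\rm op}\|G_{r'}\|_{\rm op}$ in the Hermitian case. These norms sum to at most $e^6(r_0+1)=O(L)$.

Apply Theorem 2.7 to (4.3) with accuracy $\varepsilon/4$. Here $p,h=O(L^2)$, $w=O(L)$, and $n=O(N^3/\varepsilon^2)$, which gives the stated cost. Substitute $\Psi$ for $\widetilde\Psi$ at the output to obtain a product vector of norm at most one.

For the correct triple, compression, (4.2), the two truncation errors, and optimization lose at most
$$\varepsilon/4+(L+1)\eta+4\eta+\varepsilon/4\le\varepsilon$$
in total. The resulting value is positive, so normalization does not decrease it. Return the best of $\mathbf u$ and the normalized nonzero outputs. ∎

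**4.2. Deflation sweep.** Let $T$ be a tensor of order $M$ with $\|T\|=1$. For $0\le j<M$, a *$j$-product* is a unit vector $\mathbf z_1\otimes\cdots\otimes\mathbf z_j\otimes\mathbf w$, where $\mathbf w$ is an arbitrary unit tensor on the remaining modes. Call it *heavy* if $|\langle T,\mathbf z\rangle|\ge\varepsilon$.

A *$j$-cover* is a list of at most $16/\varepsilon^2$ $j$-products such that every heavy $j$-product $\mathbf z$ satisfies $|\langle\mathbf u,\mathbf z\rangle|\ge\varepsilon^2/8$ for some $\mathbf u$ in the list. The list $\{T\}$ is a $0$-cover. From now on, let $L:=2+\log(64/\varepsilon^4)$.

**LEMMA 4.2.** *A $j$-cover can be computed from a $(j-1)$-cover by $O(\varepsilon^{-4})$ applications of Lemma* 4.1 *with accuracy $\varepsilon/4$.*

*Proof.* Regard $j$-products as product vectors of a system with $j+1$ parties. From each member of the old cover form a *center* by keeping its first $j-1$ factors and choosing the last two arbitrarily. A heavy $j$-product $\mathbf z$ is also a heavy $(j-1)$-product. By (4.1), it satisfies $\omega(\mathbf u,\mathbf z)\le L$ for some center $\mathbf u$, since the last two factors contribute at most $2$.

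Start with $E=T$ and an empty list. Apply Lemma 4.1 to $\operatorname{Re}\langle E,\cdot\rangle$ at every center. If some output $\mathbf y$ has a coefficient $c:=\langle\mathbf y,E\rangle$ with $|c|\ge\varepsilon/4$, append $\mathbf y$ to the list, replace $E$ by $E-c\mathbf y$, and repeat. Otherwise stop.

Each update lowers $\|E\|^2$ by $|c|^2$. Thus there are at most $16/\varepsilon^2$ updates, and their coefficients satisfy $\sum|c_i|\le4/\varepsilon$.

At termination, every heavy $\mathbf z$ has $|\langle E,\mathbf z\rangle|\le\varepsilon/2$. Otherwise, after a change of phase in $\mathbf z$, Lemma 4.1 would have supplied another update. Since $T-E=\sum c_i\mathbf y_i$,
$$\frac\varepsilon2\le|\langle T-E,\mathbf z\rangle|\le\frac4\varepsilon\max_i|\langle\mathbf y_i,\mathbf z\rangle| .$$
Hence the new list is a $j$-cover. ∎

Each stage restarts from $T$, so errors do not accumulate along the sweep.

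*Proof of Theorem* 1.1(b). Compute an $(M-1)$-cover of $T$, where $M=N$ in the tensor case and $M=2N$ in the Hermitian case. Let $\mathbf z$ be a maximizer, with $f(\mathbf z)>\varepsilon$. Then $\mathbf z$, or $\mathbf z\otimes\overline{\mathbf z}$, is heavy. The first $N$ factors of some member of the cover therefore form a vector $\mathbf u$ with $|\langle\mathbf u,\mathbf z\rangle|\ge\varepsilon^2/8$, and so $\omega(\mathbf u,\mathbf z)\le L$. Apply Lemma 4.1 to $f$ at each vector obtained from the cover in this way, and keep the best output.

The total cost is $D^{O(1)}(NL/\varepsilon)^a$ with $a=O(L^{11}/\varepsilon)$. Since $D\ge2^N$, we have $N^a\le a^ae^N\le a^aD^2$. This gives the bound in (b). ∎

## 5. Lower bounds.

The *spiked tensor detection problem* [21] asks to distinguish, with error probability tending to zero, between
$$T=G\qquad\text{and}\qquad T=20\sqrt d\ \mathbf v^{\otimes3}+G.\tag{5.1}$$
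Here $G\in\mathbb R^{d\times d\times d}$ has independent standard Gaussian entries, and $\mathbf v$ is uniform on $\{\pm d^{-1/2}\}^d$. The low-degree analysis in [17] predicts that this requires time $\exp(d^{1-o(1)})$. That prediction is a conjecture.

The *randomized exponential time hypothesis* asserts that 3SAT has no bounded-error algorithm running in time subexponential in the number of variables or, equivalently, of clauses [15].

**THEOREM 5.1.** *Let $N=2$ and $\alpha>0$. Suppose that, for every Hermitian $A$, a bounded-error algorithm estimates $\lambda_*(A)$ within $\varepsilon\|A\|$ in time $D^{O(1)}\exp(O(\varepsilon^{-\alpha}))$. Then the following hold.*

(i) *Problem* (5.1) *can be solved in time $\exp(O(d^\alpha))$.*

(ii) *If $\alpha<2/3$ and time is counted in bit operations, the randomized exponential time hypothesis is false.*

*The same conclusions follow from an algorithm that estimates $\operatorname{dist}(A,\mathcal S)$ within $\varepsilon$ for every Hermitian $A$ in this time.*

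*Proof.* (i) For $\mathbf x=(\mathbf x',\mathbf x'')\in\mathbb F^{2d}$ and $\mathbf y=(y_0,\mathbf y')\in\mathbb F^{d+1}$, define $A$ by
$$\langle\mathbf x\otimes\mathbf y,A(\mathbf x\otimes\mathbf y)\rangle=\operatorname{Re}\sum_{i,j,l}T_{ijl}\,\overline{x''_jy_0}\,x'_iy'_l ,$$
placing $T_{ijl}/2$ in two symmetric positions. Then $\|A\|=\|T\|/\sqrt2$, and $\lambda_*(A)$ is one quarter of the spectral norm of $T$ over $\mathbb F$.

The Sudakov–Fernique inequality bounds the expected real spectral norm of $G$ by $3\sqrt d$. By concentration, that norm is at most $4\sqrt d$ with high probability. Splitting vectors into real and imaginary parts shows that the complex spectral norm is at most $2\sqrt2$ times larger.

Thus, with high probability, $\lambda_*(A)\le3\sqrt d$ in the first case of (5.1) and $\lambda_*(A)\ge\frac{19}4\sqrt d$ in the second. In both cases $\|T\|\le2d^{3/2}$ with high probability. Accuracy $\varepsilon=1/(2d)$ separates the cases, and repetition makes the error probability tend to zero.

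(ii) We use the quasilinear PCP theorem [10] together with the bounded-occurrence reduction [20]. In polynomial time they transform a 3SAT formula of size $s$ into one with $n=s\log^{O(1)}s$ variables and clauses in total, with each variable occurring $O(1)$ times. Satisfiability is preserved. In the unsatisfiable case, every assignment violates $\Omega(n)$ clauses.

Index $\mathbf x,\mathbf y\in\mathbb F^n$ by the variables and clauses. For a clause $c$, let $a_1,a_2,a_3$ be the affine functions of one coordinate that are $0$ when the respective literal is true and $1$ when it is false. Consider the equations $g_e=0$ given by
$$x_i-y_i=0,\qquad x_i(1-y_i)=0,\qquad x_c-a_1(\mathbf x)a_2(\mathbf y)=0,\qquad x_c\,a_3(\mathbf y)=0 .$$
A satisfying assignment gives a solution $\mathbf x=\mathbf y\in\{0,1\}^n$.

Conversely, round each $x_i$ to the nearer of $0$ and $1$. If all equations of a clause and of its variables have residuals below a small absolute constant, the rounded assignment satisfies that clause. In the unsatisfiable case, bounded occurrence therefore gives $\sum_e|g_e|^2\ge\theta n$ everywhere, with an absolute constant $\theta>0$.

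Homogenize $g_e$ to the bilinear form $\Gamma_e:=x_0y_0\,g_e(\sqrt n\,\mathbf x/x_0,\sqrt n\,\mathbf y/y_0)$, and let $A$ represent
$$\theta n|x_0y_0|^2-\sum_e|\Gamma_e|^2 .$$
In the unsatisfiable case, $\lambda_*(A)\le0$. In the satisfiable case, normalizing $(1,\mathbf x/\sqrt n)$ in both factors gives $\lambda_*(A)\ge\theta n/4$.

The coefficient vector of $\Gamma_e$ has norm $O(n)$. Its inner product with all but $O(1)$ of the others is $O(1)$, since only the coefficient of $x_0y_0$ is shared. Hence $\|A\|^2=O(n^5)$. An accuracy $\varepsilon$ of order $n^{-3/2}$ now decides satisfiability in time $\exp(O(n^{3\alpha/2}))=\exp(o(s))$.

For the last assertion, let $\|A\|=1$ and $t=1+1/\varepsilon$. Pairing $tA-\sigma$ with $A$, and testing a maximizer of (1.1), give
$$t-\lambda_*(A)\le\operatorname{dist}(tA,\mathcal S)\le\sqrt{t^2-2t\lambda_*(A)+1}\le t-\lambda_*(A)+\varepsilon/2 .$$
Thus an estimate of the distance gives an estimate of $\lambda_*(A)$ with error $O(\varepsilon)$. ∎

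## 6. Conclusion.

The rank-1 problem and the Frobenius distance to the separable states can be solved globally to accuracy $\varepsilon$ at a cost polynomial in the total dimension and exponential in $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$. This holds over both fields and for any number of parties. The gain over $\varepsilon^{-2}$ comes from a reweighting that controls the fluctuations of all quadratic forms, after which Gaussian rounding is accurate to order $1/k$.

The constants are large. We have made neither a rounding-error analysis nor numerical experiments, and the method is not offered as a practical replacement for the iterations of [8].

Two questions about the exponent remain. The first is whether the power $1$ can be shown optimal under a worst-case hypothesis. The second is whether the distance problem admits a smaller power when the target is a density matrix.
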